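\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A short proof of the neural network representation of tensor network states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}

We revisit the theorem of Huang and Moore that every (local) tensor network state can be approximated by a (local) Boltzmann machine with real weights, complex fields, and almost as few parameters as there are nonzero tensor elements. We derive the full theorem from a one-line polynomial identity, without invoking a universal approximation theorem. A second elementary construction takes no limit at all. It represents the state exactly, within the same bound on the number of parameters and with almost quadratically fewer hidden units per tensor.

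\end{abstract}

\section{Introduction}

The wave function of a quantum many-body system has exponentially many amplitudes, so classical simulations depend on compact ways of specifying it. Tensor networks \cite{VMC08} and neural networks \cite{CT17} are two such ways. Huang and Moore \cite{HM21} proved that little is lost in passing from the former to the latter: a tensor network can be replaced by a Boltzmann machine at a logarithmic cost in the number of parameters, even if the tensors are sparse.

Their argument approximates each tensor by a restricted Boltzmann machine and contracts the machines. The work lies in the first step, for which they appeal to a complex version of the universal approximation theorem of Le Roux and Bengio \cite{LB08}. Clark \cite{Cla18} later gave a simpler proof of that step. Here we start from the definitions, and our contributions are
\begin{itemize}
\item We prove the theorem of Ref.~\cite{HM21} at full strength by writing down a neural network state that is a polynomial in one variable, with the tensor network state as its constant term. The entire analysis is Eq.~(\ref{key}).
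\item We show that the approximation can be dispensed with: every tensor network state is exactly a neural network state with finite real weights and no more than the stated resources.
\end{itemize}
The first is the short proof in the title. It uses a known type of hidden unit, and the simplification is in how the parameters are chosen and the result verified. The second is a stronger statement with a different network, and is not needed for the first. A comparison with earlier proofs is given at the end.

\section{Boltzmann machines}

A Boltzmann machine \cite{AHS85} consists of a graph whose vertices, called units, carry bits $u_j\in\{0,1\}$, together with an energy
\begin{equation} \label{energy}
E(u)=\sum_jh_ju_j+\sum_{\textnormal{edges }\{j,k\}}w_{jk}u_ju_k.
\end{equation}
Throughout this paper, \emph{the weights $w_{jk}$ are real and the fields $h_j$ are complex}. We count one parameter for each unit and one for each edge.

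Reference \cite{HM21} uses Ising variables $s_j=2u_j-1$. This substitution divides the weights by $4$, shifts the fields, and adds a constant to $E$. The graph is unchanged, so the two conventions are equivalent for everything below.

\section{Neural network states}

Divide the units into a visible set $V$ and a hidden set $H$, and write $u=(v,b)$ accordingly. A neural network state is a state of $|V|$ qubits with amplitudes
\begin{equation}
\phi(v)\propto\sum_{b\in\{0,1\}^H}e^{-E(v,b)}.
\end{equation}
On a lattice, the network is local if the hidden units can be assigned to sites so that every edge is short. It is translationally invariant if the translations of the visible units extend to permutations of all units that preserve $E$.

We need only the usual rule for summing out a hidden unit. If $\gamma\neq0$ is a complex number and $f$ is a real affine function of $u$, then
\begin{equation} \label{unit}
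1+\gamma e^{f(u)}=\sum_{y\in\{0,1\}}e^{y\ln\gamma+yf(u)}
\end{equation}
for any branch of the logarithm. Thus, multiplying $e^{-E(u)}$ by such a binomial amounts to adding one hidden unit $y$, joined by real weights to the units that appear in $f$.

\section{Tensor network states}

Consider a network of tensors $T_1,T_2,\ldots,T_n$, each with at most $C=O(1)$ indices. Every index is either open, in which case it labels a physical qubit, or is paired with another index to form a bond. Suppose that $T_j$ has $M_j$ elements, of which $K_j$ are nonzero. (These numbers are written $\#(T_j)$ and $\emptyset(T_j)$ in Ref.~\cite{HM21}.)

As in Ref.~\cite{HM21}, we write the value on a bond of dimension $D$ with $\lceil\log_2D\rceil$ bits, and we extend the tensors by zero to unused bit strings. Let $v$ be the physical bits and $b$ the bond bits. The tensor network state, which we assume to be nonzero, has amplitudes
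\begin{equation} \label{tn}
\psi(v)=\sum_b\prod_{j=1}^nT_j(x_j),
\end{equation}
where $x_j$ lists the bits of $(v,b)$ on the indices of $T_j$. The length $l_j$ of $x_j$ satisfies
\begin{equation} \label{len}
l_j\le\log_2M_j+C,
\end{equation}
and $(v,b)$ has at most $\sum_jl_j$ bits in total.

\begin{theorem} [Huang and Moore \cite{HM21}] \label{main}
The state $\psi$ is a limit of neural network states with real weights and complex fields, on a fixed graph with
\begin{equation} \label{hid}
|H|\le\sum_j(K_j+\log_2M_j+O(1))
\end{equation}
hidden units and at most
\begin{equation} \label{par}
\sum_j\big(K_j\log_2M_j+O(K_j+\log M_j)\big)
\end{equation}
parameters. These neural networks inherit locality and translational invariance from the tensor network.
\end{theorem}

\begin{proof}
Let $d(x,a)$ be the Hamming distance between two bit strings. For any $T:\{0,1\}^l\to\mathbb C$ and $t>0$,
\begin{equation} \label{key}
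t\prod_{a\in\{0,1\}^l}\left(1+T(a)\,t^{2d(x,a)-1}\right)=\big(t+T(x)\big)\prod_{a\neq x}\left(1+T(a)\,t^{2d(x,a)-1}\right),
\end{equation}
as one sees by multiplying $t$ into the factor $a=x$. Every exponent on the right is a positive integer, so this is a polynomial in $t$ with constant term $T(x)$. Factors with $T(a)=0$ equal $1$ and may be omitted. Hence,
\begin{equation} \label{state}
\phi_t(v):=t^n\sum_b\prod_{j=1}^n\ \prod_{a:\,T_j(a)\neq0}\left(1+T_j(a)\,t^{2d(x_j,a)-1}\right)
\end{equation}
is a polynomial in $t$ with constant term (\ref{tn}), and $\phi_t\to\psi$ as $t\to0^+$.

Since $d(x,a)=\sum_i(a_i+(1-2a_i)x_i)$ is affine in $x$, each factor in Eq.~(\ref{state}) has the form (\ref{unit}) with $\gamma=T_j(a)$ and $f=(2d(x_j,a)-1)\ln t$. So $\phi_t$ is a neural network state. Its units are the bits $(v,b)$ and, for each $j$, another $K_j$ hidden units joined to the bits of $x_j$. This makes at most $\sum_j(K_j+l_j)$ units and $\sum_jK_jl_j$ edges, and Eq.~(\ref{len}) gives the bounds (\ref{hid}), (\ref{par}).

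Place the $K_j$ new units at the site of $T_j$, and the bits of each bond at one of its ends. Then every edge stays within a site or runs along an index of a tensor, which proves locality. A translation that preserves the tensor network merely permutes the factors in Eq.~(\ref{state}), and thus preserves the energy.
\end{proof}

Because $\psi\neq0$, the states also converge after normalization. For matrix product states we have $K_j\le M_j\le2D^2$, and we recover

\begin{corollary} [\cite{HM21}] \label{mps}
A matrix product state of $N$ qubits with bond dimension $D$ is a limit of neural network states with, to leading order, $2ND^2$ hidden units and $4ND^2\log_2D$ parameters.
\end{corollary}

\section{Exact representations}

The weights in Eq.~(\ref{state}) diverge as $t\to0^+$. To avoid this, we remove unwanted configurations by interference. With $\gamma=-1$, the hidden unit (\ref{unit}) contributes $1-e^f$, which vanishes precisely on the hyperplane $f=0$. The idea is to arrange the nonzero elements of a tensor in a square array, and to remove hyperplanes until every surviving configuration selects a cell. The elements are then stored on the edges between rows and columns.

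\begin{theorem} \label{exact}
The state $\psi$ is exactly a neural network state with real weights and complex fields, with
\begin{equation}
|H|=\sum_jO\big(\sqrt{K_j}\log(2K_j)\big)
\end{equation}
hidden units and at most $\sum_j(K_j\log_2M_j+O(K_j))$ parameters. The neural network inherits locality and translational invariance from the tensor network.
\end{theorem}

The implied constants depend only on $C$. Any constant multiple of $\sqrt K\log(2K)$ is at most $K+O(1)$, so Theorem \ref{exact} contains Theorem \ref{main}.

\begin{proof}
Before writing the bonds in binary, keep only those values of each bond that occur in a nonzero element at both of its ends. This does not change $\psi$, and leaves at most $K_j$ values on each bond of $T_j$. In addition to Eq.~(\ref{len}), we now have $l_j\le C\log_2(2K_j)$.

Fix a tensor and drop the subscript $j$. With $R=\lceil\sqrt K\rceil$, write
\begin{equation}
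T(x)=\sum_{r,c=1}^RT_{rc}\,\delta(x,a^{rc}),\quad a^{rc}\in\{0,1\}^l,
\end{equation}
where $\delta$ is the Kronecker delta and $T_{rc}=0$ in unused cells. Introduce hidden bits $y_r$ and $z_{cq}$ for $1\le r,c\le R$ and $q=0,1,2$, and abbreviate $z_c=\sum_qz_{cq}$. Let $G(x,y,z)$ be the product of $1-e^f$ over the affine functions
\begin{align}
f&=\textstyle\sum_ry_r-m,&&0\le m\le R,\quad m\neq1,\label{row}\\
f&=\textstyle\sum_cz_c-m,&&0\le m\le3R,\quad m\neq1,\label{col}\\
f&=\textstyle x_i+\sum_ra_i^{rc}y_r+2-3z_c,&&1\le c\le R,\quad1\le i\le l.\label{bit}
\end{align}
The functions (\ref{row}), (\ref{col}) are all nonzero if and only if exactly one $y_r$ and exactly one $z_{cq}$ equal $1$. In that case, the function (\ref{bit}) is at least $2$ for an unselected column. For the selected column it equals $x_i+a_i^{rc}-1$, which is nonzero if and only if $x_i=a_i^{rc}$. Therefore, $G$ is nonzero on exactly one configuration for each triple $(r,c,q)$, and this configuration has $x=a^{rc}$. The value $G_{rc}\neq0$ of $G$ there does not depend on $q$.

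Let $\omega=e^{2\pi\mathrm i/3}$. Every complex number is a combination of $1,\omega,\omega^2$ with positive coefficients: take any real combination and add a large multiple of $1+\omega+\omega^2=0$. Hence, there are real numbers $w_{rcq}$ with $\sum_q\omega^qe^{w_{rcq}}=T_{rc}/G_{rc}$, and
\begin{equation} \label{ex}
\sum_{y,z}G(x,y,z)\,e^{\sum_{r,c,q}w_{rcq}y_rz_{cq}+\frac{2\pi\mathrm i}{3}\sum_{c,q}qz_{cq}}=\sum_{r,c}G_{rc}\,\delta(x,a^{rc})\sum_q\omega^qe^{w_{rcq}}=T(x).
\end{equation}
Substituting this for every tensor in Eq.~(\ref{tn}) and applying Eq.~(\ref{unit}) to the factors of $G$ exhibits $\psi$ as a neural network state.

Besides the bits $(v,b)$, each tensor uses $4R$ units for $y,z$ and $4R+Rl$ units for the factors of $G$, for a total of $O(\sqrt K\log(2K))$. The edges come from Eqs.~(\ref{row}), (\ref{col}), (\ref{bit}) and the weights $w_{rcq}$. Their number is at most
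\begin{equation}
R^2+9R^2+Rl(R+4)+3R^2=Kl+O(K)\le K\log_2M+O(K),
\end{equation}
where we used $R^2=K+O(R)$ and $Rl=O(K)$. Locality and translational invariance follow as before if we place the new units at the site of their tensor and make identical choices for tensors related by a translation.
\end{proof}

\begin{corollary}
A matrix product state of $N$ qubits with bond dimension $D\ge2$ is exactly a neural network state with $O(ND\log D)$ hidden units and at most $4ND^2\log_2D+O(ND^2)$ parameters.
\end{corollary}

\section*{Notes}

The statement of Theorem \ref{main}, the use of bond bits as hidden units, and the resulting graph are due to Huang and Moore \cite{HM21}. Devoting one hidden unit to each configuration in the support goes back to Refs.~\cite{FH91, LB08}, and a unit with input $2d-1$ appears as the flag spin of Reinhart and De les Coves \cite{RD25}. We claim none of these ingredients.

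Le Roux and Bengio \cite{LB08} add the units one at a time, taking a limit and tracking the normalization at each step, and their argument must then be adapted to complex amplitudes. Reference \cite{RD25} treats probability distributions through a theory of low-energy simulation. The closest earlier proof, and the simplest one we know of, is Clark's \cite{Cla18}. There, each hidden unit superposes the uniform state with one basis state, and a limit removes the uniform part. Singling out a basis state already requires infinite weights, so to reach Theorem \ref{main} by that route one must also return to finite weights by a second limit, and then contract the approximate tensors. In Eq.~(\ref{key}) a single variable does the job of both limits for the whole network. All parameters are finite and explicit, and convergence is checked by reading off a constant term.

Gao and Duan \cite{GD17} obtained exact representations by compiling each tensor into a quantum circuit. Their construction uses complex weights and $O(nD^{2k})$ units for coordination number $k$. To our knowledge Theorem \ref{exact} is new, although its devices have precedents. Zeros of hidden units impose constraints in Refs.~\cite{DLD17, GD17, Cla18}, and in particular fix the particle number in Ref.~\cite{Cla18}, as Eqs.~(\ref{row}), (\ref{col}) do. Complex tensors are split into real pieces in Ref.~\cite{HZBS19}. Addressing a table by rows and columns is a classical idea in circuit synthesis \cite{Lup58}.

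\end{document}
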